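\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\oR}{\overline{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}
\title{Limits of the diversification penalty for robust $\Lambda$-quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For $n$ identically distributed assets with unknown dependence, Han and Liu proved that diversification increases the worst-case $\Lambda$-quantile. They assume a monotone tail density and use the $\Lambda$-quantiles defined by a supremum. We study what remains when either assumption is removed. Let $n\ge3$, and take finitely many portfolios with weights in $(0,1/2)$, distinct up to permutation. We construct one smooth marginal that gives them arbitrary prescribed worst-case Values-at-Risk. For each $\Lambda:\R\to(0,1)$ with a continuity point, every strict ranking of them occurs. The ordering fails even for unimodal densities. For nonnegative losses it is restored by doubling the diversified position, and $2$ is the best factor independent of $n$. For the $\Lambda$-quantiles defined by an infimum and any increasing two-level $\Lambda$, decreasing densities can rank in either order any two portfolios with positive weights that are not permutations of each other. In this case the best factor valid for all nonnegative losses and all $\Lambda$ is $n$.

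\medskip\noindent\textbf{Key-words}: $\Lambda$-quantiles; Value-at-Risk; Dependence uncertainty; Majorization order; Joint mixability; Portfolio selection.
\end{abstract}

\section{Introduction}

When only the marginal distributions of several losses are known, a portfolio is commonly assessed by its largest risk over all dependence structures; see \cite{EPR13} and \cite{EWW15}. This criterion tends to favour concentration \cite{PP18}. For identically distributed assets, a single asset is always optimal, because the losses may all be equal. A finer question is whether risk increases with every step towards diversification, measured by the majorization order $\prec$.

The known positive answers for quantiles need monotone densities once there are three assets. Chen, Liu, Liu and Wang \cite[Theorem 3]{CLLW22} treated the Value-at-Risk (VaR) and left open which other marginals are allowed. Liu and Liu \cite[Theorem 2]{LL26} recently covered heterogeneous assets, Range-VaR, and two assets with arbitrary marginals. These proofs use the convolution bound of \cite{BLLW}, which is concave in the weights and is exact for monotone densities.

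Han and Liu \cite{HL} extended the ordering to the $\Lambda$-quantiles of \cite{FMP14} and \cite{BP22}, in which the confidence level is a function $\Lambda$ of the loss. Write $\oR_\rho(w;F)$ for the worst-case value of $\rho$ at the portfolio $w$ when every asset has law $F$. Their Proposition 12 states that
\begin{equation}\label{eq:pen}
\gamma\prec w\quad\Longrightarrow\quad \oR_\rho(w;F)\le \oR_\rho(\gamma;F)
\end{equation}
under the following two assumptions (the notation is recalled in Section \ref{sec:2}).
\begin{enumerate}
\item[(A)] $F^{-1}$ is continuous on $(0,1)$, and $F$ has a monotone density beyond its $t$-quantile for some $0\le t<\inf\Lambda$.
\item[(B)] $\rho=\tilde q_\Lambda^-$, or $\rho=\tilde q_\Lambda^+$ with $\Lambda$ decreasing.
\end{enumerate}

In this paper, we ask how far \eqref{eq:pen} extends. Isolated counterexamples with two-point marginals are easy to find. Our aim is to decide whether any comparisons survive, and by how much \eqref{eq:pen} can fail. Section \ref{sec:2} sets up the notation and proves two lemmas.

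In Section \ref{sec:3}, we remove (A) and take $n\ge3$. Theorem \ref{th:1}, our main result, shows that the worst-case VaR can take arbitrary values on any finite family of portfolios with weights in $(0,1/2)$, distinct up to permutation. Thus on this region no inequality between such values holds for all marginals, whether it comes from majorization or not. Theorem \ref{th:2} shows that ``monotone'' cannot be weakened to ``unimodal''. Theorem \ref{th:3} gives a substitute for nonnegative losses: under (B) alone, \eqref{eq:pen} holds with $2\gamma$ in place of $\gamma$, and no smaller factor works for all $n$.

In Section \ref{sec:4}, we keep (A) and take $\rho=q_\Lambda^\pm$ with $\Lambda$ increasing. In this case the worst-case formula of \cite{HL} gives only an upper bound. Theorem \ref{th:4} shows that, for each two-level $\Lambda$, no strict majorization comparison between portfolios with positive weights survives. It also shows that the optimal factor for nonnegative losses, over all $\Lambda$, is $n$. As a consequence, aggregation sets need not grow with diversification for decreasing densities, which answers a question in the concluding section of \cite{CLLW22}. Section \ref{sec:5} lists what remains open.

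\section{Notation and preliminaries}\label{sec:2}

Random variables live on an atomless probability space. We identify a law with its distribution function, and an absolutely continuous measure with its density. Monotonicity is meant in the weak sense. Throughout, $\Lambda$ maps $\R$ into $(0,1)$. The four $\Lambda$-quantiles of \cite{BP22} are
\begin{align*}
q_\Lambda^-(G)&=\inf\{x:G(x)\ge\Lambda(x)\},& q_\Lambda^+(G)&=\inf\{x:G(x)>\Lambda(x)\},\\
\tilde q_\Lambda^-(G)&=\sup\{x:G(x)<\Lambda(x)\},& \tilde q_\Lambda^+(G)&=\sup\{x:G(x)\le\Lambda(x)\}.
\end{align*}
For decreasing $\Lambda$ we have $q_\Lambda^\pm=\tilde q_\Lambda^\pm$ \cite[Proposition 6]{BP22}. A constant $\Lambda=\alpha$ gives the left and right quantiles $q_\alpha^\pm$, and $q_0^+$ denotes the essential infimum.

Let $\Delta_n$ be the set of probability vectors in $\R^n$, and put
$$P_n=\{w\in\Delta_n: 0<w_i<1/2\text{ for all }i\}.$$
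We write $\gamma\prec w$ if $\gamma$ is a convex combination of permutations of $w$; see \cite{MOA} for equivalent forms. For $u\in[0,\infty)^n$, define
$$\mathcal D(u;F)=\Big\{\text{law of }\sum_i u_iX_i: X_1,\dots,X_n\sim F\Big\},\qquad \oR_\rho(u;F)=\sup_{G\in\mathcal D(u;F)}\rho(G).$$
We abbreviate $Q_\alpha=\oR_{q_\alpha^+}$ and $V=Q_0$. For $w\in\Delta_n$, these quantities commute with increasing affine maps of the losses. They are also $1$-Lipschitz in $F^{-1}$ for the supremum norm.

Let $F_\alpha$ be the law of $F^{-1}(U)$ with $U$ uniform on $(\alpha,1)$. By \cite[Proposition 1]{BLLW}, for every $F$,
\begin{equation}\label{eq:tail}
Q_\alpha(w;F)=V(w;F_\alpha),\qquad 0\le\alpha<1.
\end{equation}
The first lemma transfers strict inequalities from quantiles to $\Lambda$-quantiles.

\begin{lemma}\label{lem:1}
Let $w\in\Delta_n$, and let the support of $F$ be a compact interval.
\begin{enumerate}[(i)]
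\item $Q_\alpha(w;F)$ is continuous in $\alpha\in(0,1)$ and equals $\oR_{q_\alpha^-}(w;F)$.
\item Let $\Lambda$ be continuous at $x_0$, let $\alpha=\Lambda(x_0)$, and let $F^\varepsilon$ be the law of $x_0+\varepsilon X$ with $X\sim F$. For each of the four $\Lambda$-quantiles $\rho$,
$$\lim_{\varepsilon\downarrow0}\frac{\oR_\rho(w;F^\varepsilon)-x_0}{\varepsilon}=Q_\alpha(w;F).$$
\end{enumerate}
\end{lemma}

\begin{proof}
The function $F^{-1}$ is uniformly continuous on $(0,1)$, so \eqref{eq:tail} gives continuity. The second claim in (i) follows from $q_\alpha^-=\sup_{\beta<\alpha}q_\beta^+$.

For (ii), fix a small $\eta>0$. For small $\varepsilon$ we have $|\Lambda-\alpha|<\eta$ on the support of $F^\varepsilon$, which is an interval carrying every $G\in\mathcal D(w;F^\varepsilon)$. Since $0<\Lambda<1$, it follows that $G<\Lambda$ to the left of $q^-_{\alpha-\eta}(G)$ and $G>\Lambda$ to the right of $q^+_{\alpha+\eta}(G)$. Hence $\rho(G)$ lies between these two quantiles. Now apply (i) and let $\eta\downarrow0$.
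\end{proof}

For $w\in\Delta_n$, let $H_w=\{x\in\R^n:\sum_i w_ix_i=0\}$. A tuple of $n$ finite measures on $\R$ is \emph{$w$-balanced} if it is the tuple of marginals of a nonnegative measure on $H_w$. A single measure $\mu$ is $w$-balanced if $(\mu,\dots,\mu)$ is. This is joint mixability \cite{WW16} of the scaled marginals, with centre zero. Sums and convolutions of $w$-balanced tuples are $w$-balanced. For a compactly supported law $T$ with mean zero, weak compactness of the set of couplings gives
\begin{equation}\label{eq:mix}
V(w;T)\le0,\quad\text{with equality if and only if $T$ is $w$-balanced.}
\end{equation}

Let $\psi$ be the probability density proportional to $\exp(-1/(1-|z|^2))$ on the unit ball of $\R^{n-1}$. Let $\varphi$ be its one-dimensional marginal, and put $\varphi_\delta(x)=\varphi(x/\delta)/\delta$. Then $\varphi$ is smooth, even, log-concave, and positive exactly on $(-1,1)$.

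Part (i) of the next lemma is the familiar mixability of elliptical laws \cite{WW16}. Part (ii) says that a large multiple of such a law absorbs any local error of the correct mass and mean.

\begin{lemma}\label{lem:2}
Let $n\ge3$ and $w\in P_n$.
\begin{enumerate}[(i)]
\item $\varphi_\delta$ is $w$-balanced for every $\delta>0$.
\item There is $C_w\ge1$ with the following property. Let $C\ge C_w$ and $\delta>0$. Let $f_1,\dots,f_n$ be bounded measurable functions vanishing outside $[-\delta,\delta]$, with
$$\int f_1=\dots=\int f_n,\qquad \sum_iw_i\int xf_i(x)\,dx=0.$$
Then, for all large $M$, the tuple $(f_i+M\varphi_{C\delta})_{i\le n}$ is nonnegative and $w$-balanced.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Any $n$ positive lengths, each less than the sum of the others, are the side lengths of a closed polygon spanning $\R^{n-1}$. For $n=3$ take a triangle. For $n\ge4$, replace the two shortest sides by one side slightly shorter than their sum. The strict inequalities persist, so induction gives a polygon spanning $\R^{n-2}$. On the new side, erect a triangle with the two original lengths, pointing into a new dimension.

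Thus there are unit vectors $\xi_1,\dots,\xi_n$ spanning $\R^{n-1}$ with $\sum_i w_i\xi_i=0$. The map $z\mapsto(\xi_i\cdot z)_i$ is an isomorphism onto $H_w$. It carries $\psi$ to a smooth even density $\Psi$ on $H_w$, with $\Psi(0)>0$ and all marginals equal to $\varphi$. Scaling gives (i).

(ii) By scaling, assume $\delta=1$. It suffices to find a bounded signed density $g$ on $H_w$ with marginals $f_i$, supported in a compact set that depends only on $w$. Indeed, for large $C$ the dilation of $\Psi$ by $C$ is bounded away from zero on that set, and we add $M$ times this dilation to $g$.

The vector $m=(\int xf_i)_i$ belongs to $H_w$. The signed density $(\int f_1)\Psi-\partial_m\Psi$ has marginals supported in $[-1,1]$, with the same integrals and first moments as the $f_i$. After subtracting these marginals we may assume $\int f_i=\int xf_i=0$. Then $f_i=h_i''$ almost everywhere, where $h_i$ has a Lipschitz derivative and vanishes outside $[-1,1]$.

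Fix $i$ and two further distinct indices $j,l$. With $e_k$ the coordinate vectors, put
$$a=e_i-(w_i/w_j)e_j,\qquad b=e_i-(w_i/w_l)e_l .$$
Both lie in $H_w$, and $a_kb_k$ equals $1$ for $k=i$ and $0$ otherwise. Write $x\in H_w$ as $x_ia+y$, with $y$ in the subspace $H_w\cap\{y_i=0\}$. Let $\chi$ be a fixed smooth compactly supported probability density on that subspace. Put $G_i(x)=h_i(x_i)\chi(y)$, regarded as a density for $dx_i\,dy$. The function $g_i=\partial_a\partial_bG_i$ is bounded, and for every smooth $\zeta$,
$$\int\zeta(x_k)g_i=a_kb_k\int\zeta''(x_k)G_i .$$
So the $i$th marginal of $g_i$ is $f_i$ and its other marginals vanish. Take $g=\sum_i g_i$.
\end{proof}

\section{Marginals without a monotone density}\label{sec:3}

\subsection{Prescribed values and rankings}

The main result is as follows.

\begin{theorem}\label{th:1}
Let $n\ge3$, and let $w^1,\dots,w^K\in P_n$ be such that no two are permutations of each other.
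\begin{enumerate}[(i)]
\item For every $\alpha\in(0,1)$ and all $v_1,\dots,v_K\in\R$, there is a law $F$ with
$$\oR_{q_\alpha^-}(w^k;F)=\oR_{q_\alpha^+}(w^k;F)=v_k,\qquad k=1,\dots,K.$$
\item If $\Lambda$ has a continuity point, there is a law $F$ such that, for all four $\Lambda$-quantiles $\rho$,
$$\oR_\rho(w^1;F)<\dots<\oR_\rho(w^K;F).$$
\end{enumerate}
In both parts, $F$ has a $C^\infty$ density and its support is a compact interval.
\end{theorem}

For each portfolio we build a measure that is balanced for all the other portfolios. It has mass near a point that the portfolio itself cannot offset. The weights of these measures then serve as $K$ control parameters.

\begin{proof}
By adding a portfolio if necessary, assume $K\ge2$.

\emph{Step 1: trees of real numbers.} Let $\mathbb F$ be the countable field generated by the numbers $w_i^j$. Choose $\theta<1$ larger than every ratio $w_i^j/(1-w_i^j)$. This is possible because all weights are below $1/2$.

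We build $K$ rooted trees whose vertices carry real values. An \emph{edge of colour $j$} is an ordered $n$-tuple of vertices whose values form a point of $H_{w^j}$. Tree $k$ has a root $b_k\in(0,1)$ of generation $0$, and it uses only the colours $j\ne k$.

Let $x$ be a vertex of generation $d$ in tree $k$, with $|x|<\theta^d$. Consider each pair $(j,i)$ with $j\neq k$ for which $x$ is not already the $i$th entry of an edge of colour $j$. Attach one edge of colour $j$ with $x$ in position $i$. Its other $n-1$ entries are new vertices of generation $d+1$, of absolute value less than $\theta^{d+1}$. Such values exist, since all of them could be $-xw_i^j/(1-w_i^j)$.

We regard $n-2$ of the new values as free. They range over a nonempty open set and determine the last one. Proceeding generation by generation, choose each root and each free value outside the countable $\mathbb F$-span of all values chosen before it.

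Every $\mathbb F$-linear relation among the vertices is then a combination of edge equations. To see this, use the edge equations to eliminate the determined vertices, latest generation first. What remains involves only roots and free vertices, so it is trivial.

Consider a combination of two or more edge equations with nonzero coefficients. The incidence graph of edges and vertices is a forest. Hence at least two of these edges each have $n-1$ vertices that lie in no other edge of the combination. The combination therefore involves at least $2(n-1)>n$ vertices. We conclude that
\begin{equation}\label{eq:short}
\text{a relation over $\mathbb F$ among at most $n$ vertices is a multiple of one edge equation.}
\end{equation}

Let $E$ consist of $0$ and all vertex values. Each generation is finite and generation $d$ lies in $(-\theta^d,\theta^d)$, so $E$ is compact. We claim that
\begin{equation}\label{eq:gap}
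g:=\min_k\ \min_{y_2,\dots,y_n\in E}\Big|w_1^kb_k+\sum_{l\ge2}w_l^ky_l\Big|>0 .
\end{equation}
Otherwise we obtain a relation among at most $n$ vertices in which $b_k$ has a positive coefficient. By \eqref{eq:short}, it is a multiple of the equation of an edge through $b_k$, whose colour is some $j\ne k$. It thus involves $n$ distinct vertices, and $w^k$ is proportional to a permutation of $w^j$. Both vectors sum to one, so this contradicts the hypothesis.

\emph{Step 2: truncation and smoothing.} Let $C=\max_jC_{w^j}$. Choose $\delta>0$ with $2C\delta<\min(g,1)$, and $D\ge1$ with $\theta^D\le\delta$. Let $N_k$ be the counting measure of the vertices of tree $k$ up to generation $D$. Put $m_k=\int x\,dN_k$ and
$$B_k=N_k*\varphi_\delta+m_k\varphi_\delta'+M\varphi_{2C\delta}.$$
We show that for large $M$ this smooth function is nonnegative and $w^j$-balanced for every $j\ne k$.

Fix $j\ne k$, and consider the counting measure of the edges of colour $j$ in tree $k$ that are attached at generations below $D$. Each vertex of generation below $D$ occupies each position in exactly one of these edges. So the $i$th marginal is $N_k-L_i$, where $L_i$ counts some of the vertices of generation $D$. Since these marginals are $w^j$-balanced, the $L_i$ have equal masses and $\sum_iw_i^j\int x\,dL_i=m_k$.

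As $\int x\varphi_\delta'=-1$, the functions $f_i=L_i*\varphi_\delta+m_k\varphi_\delta'$ satisfy the conditions of Lemma \ref{lem:2}(ii) on $[-2\delta,2\delta]$. For every $i$,
$$B_k=(N_k-L_i)*\varphi_\delta+(f_i+M\varphi_{2C\delta}).$$
By the two parts of Lemma \ref{lem:2}, each of the two terms forms a $w^j$-balanced tuple, which proves the claim. In particular, $B_k$ has first moment zero. Moreover, $B_k$ gives mass at least $1$ to $[b_k-\delta,b_k+\delta]$. It is supported in the closed $2C\delta$-neighbourhood $E'$ of $E$, and $E'\subset(-2,2)$.

\emph{Step 3: choice of parameters.} For $s\in[0,1]^K$, put
$$\mu_s=\frac1n\varphi_2+\sum_ks_kB_k .$$
Let $T_s$ be the normalization of $\mu_s$, and let $d_k(s)=-V(w^k;T_s)$. The law $T_s$ has mean zero and a smooth density that is positive exactly on $(-2,2)$. Its distribution function is jointly continuous and strictly increasing on $[-2,2]$. Hence $T_s^{-1}$ depends continuously on $s$ in the supremum norm, and $d_k$ is continuous.

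If $s_k=0$, every term of $\mu_s$ is $w^k$-balanced, and \eqref{eq:mix} gives $d_k(s)=0$.

Let $s_k=1$, and suppose that a measure on $H_{w^k}$ has all marginals equal to $\mu_s$. It gives mass at least $1$ to $\{|x_1-b_k|\le\delta\}$. It gives mass at most $(n-1)/n$ to $\{x_l\notin E'\text{ for some }l\ge2\}$. So some $x\in H_{w^k}$ has $|x_1-b_k|\le\delta$ and $x_2,\dots,x_n\in E'$. This implies $g\le2C\delta$, a contradiction. Thus $d_k(s)>0$ by \eqref{eq:mix}. By compactness, there is $c>0$ such that $d_k\ge c$ on the face $\{s_k=1\}$, for every $k$.

The Poincar\'e--Miranda theorem \cite{K97} says that a continuous map $[0,1]^K\to\R^K$ has a zero if, for each $k$, its $k$th component is nonpositive on $\{s_k=0\}$ and nonnegative on $\{s_k=1\}$. Consequently, $(d_1(s),\dots,d_K(s))$ takes every value in $[0,c]^K$.

Choose $a>0$ and $b\in\R$ with $(b-v_k)/a\in[0,c]$ for all $k$. Then choose $s$ with $d_k(s)=(b-v_k)/a$ for all $k$. The law $\alpha\varphi_2(\cdot+4)+(1-\alpha)T_s$ has a smooth density, support $[-6,2]$, and upper $\alpha$-tail $T_s$. Let $F$ be its image under $x\mapsto ax+b$. Part (i) follows from \eqref{eq:tail} and Lemma \ref{lem:1}(i).

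For (ii), let $x_0$ be a continuity point of $\Lambda$. Apply (i) with $\alpha=\Lambda(x_0)$ and $v_k=k$, and then use Lemma \ref{lem:1}(ii).
\end{proof}

Some restriction on the portfolios is needed. For $n=2$, the VaR ordering holds for every $F$ \cite[Theorem 2(ii)]{LL26}. If zero weights are allowed, merging two holdings never increases $\oR_\rho$, since the two losses may be equal. Large weights also force comparisons.

\begin{example}
Let $e=(1/n,\dots,1/n)$ and $w_1\ge(n-1)/n$. Let $T$ have quantile function $q$. For almost every $s\in(0,1/n)$, the union bound and monotonicity of $q$ give
$$V(w;T)\le w_1q((n-1)s)+(1-w_1)q(1-s)\le\frac{(n-1)q((n-1)s)+q(1-s)}{n}.$$
Draw $s$ uniformly from $(0,1/n)$. Give one uniformly chosen asset the loss $q(1-s)$, and all others the loss $q((n-1)s)$. This coupling has marginals $T$, and the loss of $e$ is the right-hand side above. By \eqref{eq:tail}, $Q_\alpha(w;F)\le Q_\alpha(e;F)$ for all $F$ and $\alpha$.

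For $n=3$ and $\alpha\in(0,1)$, we obtain a complete answer: $Q_\alpha(w;F)\le Q_\alpha(e;F)$ for every $F$ if and only if $w=e$ or $\max_iw_i\ge2/3$. Indeed, Theorem \ref{th:1} excludes every $w\ne e$ with $\max_iw_i<1/2$. If $1/2\le w_1<2/3$, let $T$ be uniform on $\{0,1\}$. Taking $X_2=X_3=1-X_1$ gives $V(w;T)\ge1-w_1>1/3=V(e;T)$.
\end{example}

\subsection{Unimodal densities}

The densities in Theorem \ref{th:1} may have many modes. The next result shows that a single mode already breaks \eqref{eq:pen}, for every $n\ge3$. It applies, for instance, to $\gamma=(0.4,0.3,0.3)\prec w=(0.4,0.35,0.25)$.

\begin{theorem}\label{th:2}
Let $n\ge3$ and $w,\gamma\in P_n$. Suppose that $\gamma_1=w_1>\max_{l\ge2}w_l$ and that $\gamma$ is not a permutation of $w$. If $\Lambda$ has a continuity point, there is a compactly supported law $F$ with a unimodal $C^\infty$ density such that
$$\oR_\rho(\gamma;F)<\oR_\rho(w;F)$$
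for all four $\Lambda$-quantiles $\rho$.
\end{theorem}

\begin{proof}
Put $r_i=w_i/(1-w_i)$ and $r=r_1$. For $l\ge2$, put $\lambda_l=w_l/(1-w_1)$ and $\lambda_l'=\gamma_l/(1-w_1)$. Then $H_w=\{rx_1+\sum_l\lambda_lx_l=0\}$, and $H_\gamma$ has the same form with $\lambda'$. Call a measure \emph{peaked} if it has a bounded, compactly supported density that increases on $(-\infty,0)$ and decreases on $(0,\infty)$. This class is closed under sums and under the maps $x\mapsto cx$ with $c\ne0$.

\emph{Step 1: a law that $\lambda$ can produce and $\lambda'$ cannot.} Let $I$ be uniform on $\{2,\dots,n\}$, and let $U$ be independent and uniform on $(0,1)$. For $\eta\in[0,1)$, set $Y_l=U$ if $l=I$ and $Y_l=\eta U$ otherwise. Let $G_\eta$ be the common law of the $Y_l$, and let $L_\eta$ be the law of $\sum_l\lambda_lY_l$. For $\eta>0$, both are finite mixtures of uniform laws on intervals $[0,c]$ with $0<c\le1$.

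We claim that $L_\eta\notin\mathcal D(\lambda';G_\eta)$ for some $\eta>0$. Otherwise weak compactness gives $Y_l'\sim G_0$ with $\sum_l\lambda_l'Y_l'\sim L_0$. Each $Y_l'$ is positive with probability $1/(n-1)$, and $L_0$ has no atom at zero. So exactly one $Y_l'$ is positive almost surely. It follows that
$$\sum_l\mathrm U[0,\lambda_l']=\sum_l\mathrm U[0,\lambda_l].$$
Comparing the jumps of the densities shows that $\lambda'$ is a permutation of $\lambda$, a contradiction. Fix such an $\eta$.

\emph{Step 2: a peaked $w$-balanced measure.} Choose $\varepsilon>0$ with $(1+\varepsilon)r^2\le1$ and $(1+\varepsilon)r_l\le r$ for all $l\ge2$. Let $A$ be the law of $1+\varepsilon\sum_l\lambda_lY_l$, and let $B$ be the law of $-r(1+\varepsilon Y_2)$. The tuple $(A,B,\dots,B)$ is $w$-balanced, so
\begin{equation}\label{eq:corner}
r\int x\,dA+\int x\,dB=0 .
\end{equation}
For large $h$, the measures $A'=A+h\,\mathrm U[0,1]$ and $B'=B+h\,\mathrm U[-r,0]$ are peaked. The tuple $(A',B',\dots,B')$ is again $w$-balanced.

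Put $\nu_{1,0}=B'$, and $\nu_{i,0}=A'$ for $i\ge2$. Let $\nu_{i,d}$ be the image of $\nu_{i,0}$ under $x\mapsto(-r_i)^dx$. These measures are peaked. For $d\ge1$ they are supported in $[-r,1]$, by the choice of $\varepsilon$.

The tuple with $\nu_{i,d}$ in position $i$ and $\nu_{i,d+1}$ in all other positions is $w$-balanced. Add these tuples, over all $i$ and $0\le d<D$, to $(A',B',\dots,B')$. We find that $(N-\nu_{i,D})_{i\le n}$ is $w$-balanced, where
$$N=A'+B'+\sum_{i=1}^n\sum_{d=1}^D\nu_{i,d}.$$
Take $\delta<r/C_w$, and take $D$ so large that every $\nu_{i,D}$ is supported in $[-\delta,\delta]$. Let $\sigma$ be a nonnegative multiple of $\mathrm U[0,\delta]$ or of $\mathrm U[-\delta,0]$ such that $N+\sigma$ has first moment zero. Lemma \ref{lem:2}(ii) applies to $f_i=\nu_{i,D}+\sigma$. Hence, for large $M$,
$$\mu=N+\sigma+M\varphi_{C_w\delta}$$
is $w$-balanced. It is peaked, and its restrictions to $(1,\infty)$ and $(-\infty,-r)$ are $A$ and $B$.

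\emph{Step 3: $\mu$ is not $\gamma$-balanced.} Suppose that a measure $\pi$ on $H_\gamma$ has all marginals equal to $\mu$. The set $\Gamma=\{x_1>1\}$ has $\pi$-mass one. For $l\ge2$, the set $\{x_l<-r\}$ also has mass one. Therefore
$$\int_\Gamma x_l\,d\pi\ge\int x\,dB,$$
with equality only if these two sets agree up to a null set. Integrate $rx_1+\sum_l\lambda_l'x_l=0$ over $\Gamma$ and compare with \eqref{eq:corner}. Equality must hold for every $l$.

So under $\pi$ restricted to $\Gamma$, the variables $Y_l'=(-x_l/r-1)/\varepsilon$ have law $G_\eta$. Moreover, $\sum_l\lambda_l'Y_l'=(x_1-1)/\varepsilon$ has law $L_\eta$. This contradicts Step 1.

\emph{Step 4: the marginal.} Let $T$ be the normalization of $\mu$. By \eqref{eq:mix}, $V(\gamma;T)<V(w;T)$. The density of $T$ has a positive right limit at the left endpoint $a$ of its support. Let $\alpha$ be the value of $\Lambda$ at a continuity point. For large $L$, the law $\alpha\mathrm U[a-L,a]+(1-\alpha)T$ is unimodal. By \eqref{eq:tail}, it satisfies $Q_\alpha(\gamma)<Q_\alpha(w)$.

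Convolving with a sufficiently narrow $\varphi_{\delta'}$ preserves this strict inequality and makes the density smooth. It also preserves unimodality, since convolution with a log-concave density does so \cite{I56}. Lemma \ref{lem:1}(ii) completes the proof.
\end{proof}

\subsection{The optimal factor for nonnegative losses}

We now bound the size of the failure. The upper estimate combines the convolution bound of \cite{BLLW} with the separation of large and small items familiar from bin covering \cite{AJKL}. Counter-monotone balancing of bounded risks is also standard; see \cite{EWW15}.

\begin{theorem}\label{th:3}
Let $F$ be any law on $[0,\infty)$, and let $\gamma\prec w$ in $\Delta_n$.
\begin{enumerate}[(i)]
\item If $\rho$ satisfies (B), then $\oR_\rho(w;F)\le\oR_\rho(2\gamma;F)$. If $\Lambda$ is decreasing, then also $\oR_\rho(w;F)\le2\oR_\rho(\gamma;F)$.
\item For each decreasing $\Lambda$ and each $n\ge3$, the factor $2$ in either inequality cannot be replaced by a number below $2n/(n+1)$ that is valid for all such $F$, $\gamma$ and $w$.
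\end{enumerate}
\end{theorem}

\begin{proof}
(i) We first prove $V(\gamma;T)\ge V(w;T)/2$ for every law $T$ on $[0,\infty)$. Suppose that $\sum_iw_iX_i\ge t>0$ almost surely, with $X_i\sim T$. Truncating the $X_i$ at a high level preserves this inequality and can only lower $V(\gamma;T)$. So we assume that $T$ is bounded.

Put $q(u)=T^{-1}(1-u)$ and $\beta_i=\p(\gamma_iX_1\ge t/2)$. If $\sum_i\beta_i\ge1$, there is a coupling in which the events $\{\gamma_iX_i\ge t/2\}$ cover the whole space, and we are done. Otherwise put
$$\beta_0=1-\sum_{i\ge1}\beta_i,\qquad m_i=\frac1{\beta_0}\int_{\beta_i}^{\beta_i+\beta_0}q(u)\,du .$$
For each permutation $\pi$, there are standard uniform $U_i$ with $\sum_iw_{\pi(i)}q(U_i)\ge t$. The event $\{U_i>\beta_i\text{ for all }i\}$ contains an event of probability exactly $\beta_0$. On that event, the conditional mean of $q(U_i)$ is at most $m_i$. Hence $\sum_iw_{\pi(i)}m_i\ge t$. Averaging over permutations gives $\sum_i\gamma_im_i\ge t$.

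Now partition the space into events $\Omega_0,\dots,\Omega_n$ of probabilities $\beta_0,\dots,\beta_n$. Let $U_i$ be uniform on $(0,\beta_i)$ given $\Omega_i$, uniform on $(\beta_i,\beta_i+\beta_0)$ given $\Omega_0$, and uniform on the remaining interval otherwise. On $\Omega_i$ with $i\ge1$, we have $\gamma_iq(U_i)\ge t/2$.

On $\Omega_0$, all the terms $\gamma_iq(U_i)$ lie in $[0,t/2]$. Couple each term counter-monotonically with the sum of the preceding ones. Their increments have opposite signs, so each partial sum has a range of length at most $t/2$. The full sum has conditional mean at least $t$, and therefore it is at least $t/2$. This proves the claim.

By \eqref{eq:tail}, $Q_a(w;F)\le Q_a(2\gamma;F)$ for all $a\in[0,1)$. Let $G\in\mathcal D(w;F)$.

If $G(x)<\Lambda(x)$, choose $a$ strictly between these two numbers. Then $q_a^+(G)>x$, so some $G'\in\mathcal D(2\gamma;F)$ has $G'(x)\le a<\Lambda(x)$. This gives the first inequality for $\tilde q_\Lambda^-$.

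If $\Lambda$ is decreasing and $G(x)\le a:=\Lambda(x)$, then $q_a^+(G)\ge x$. For each $y<x$, some $G'\in\mathcal D(2\gamma;F)$ then has $G'(y)\le a\le\Lambda(y)$. This gives the first inequality for $\tilde q_\Lambda^+$.

Finally, let $\Lambda$ be decreasing, $S\ge0$ and $c\ge1$. Since $\Lambda(x)\le\Lambda(x/c)$ for $x\ge0$, we have $\rho(cS)\le c\rho(S)$. The case $c=2$ gives the second inequality.

(ii) Take $\gamma=(1/n,\dots,1/n)$ and $w=(2,1,\dots,1)/(n+1)$. Let $\alpha=\Lambda(0+)$, and choose $p$ with
$$\frac{2(1-\alpha)}{n+1}<p<\min\Big\{\frac{2(1-\alpha)}n,\frac2{n+1}\Big\}.$$
Let $F=(1-p)\delta_0+p\delta_\varepsilon$. With probability $p$, let only the first asset lose $\varepsilon$. With probability $(n-1)p/2$, let only a uniformly chosen pair of the other assets lose $\varepsilon$. Otherwise let all losses vanish. The marginals are $F$, and $w$ loses $2\varepsilon/(n+1)$ with probability $(n+1)p/2>1-\alpha$. Hence $\oR_\rho(w;F)\ge2\varepsilon/(n+1)$ for small $\varepsilon$.

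Under any coupling, $\gamma$ loses more than $\varepsilon/n$ with probability at most $np/2<1-\alpha$. Thus $\oR_\rho(c\gamma;F)\le c\oR_\rho(\gamma;F)\le c\varepsilon/n$ for all $c\ge1$, which proves (ii).
\end{proof}

\section{Increasing $\Lambda$ functions}\label{sec:4}

In this section, $\rho$ is $q_\Lambda^-$ or $q_\Lambda^+$. We use the two-level functions of \cite{BP22} and \cite{HL},
$$\Lambda_{\alpha,\beta;z}(x)=\alpha\mathbf 1_{\{x<z\}}+\beta\mathbf 1_{\{x\ge z\}},\qquad0<\alpha<\beta<1 .$$
For $\rho$ to be large, one coupling must respect both levels. The next proposition uses the lower level to force the large losses to be almost mutually exclusive, in the sense of \cite{DD99}. Let $\mathcal M_D$ be the set of laws with a decreasing density on a bounded interval. Every member of $\mathcal M_D$ satisfies (A) with $t=0$.

\begin{proposition}\label{prop:1}
Let $0<\alpha<\beta<1$ and $\theta=(1-\beta)/(1-\alpha)$. Let $Y$ have a law $G\in\mathcal M_D$ with left endpoint $0$. For $u\in(0,\infty)^n$, let $x_u$ be the unique solution of
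$$\tau_u(x):=\frac1n\sum_{i=1}^n\p(u_iY>x)=\theta .$$
For every finite set of such vectors $u$ and every $\varepsilon>0$, there are $z>0$ and $F\in\mathcal M_D$ with left endpoint $0$ such that, for $\Lambda=\Lambda_{\alpha,\beta;z}$ and every $u$ in the set,
$$|\oR_\rho(u;F)-x_u|\le\varepsilon .$$
\end{proposition}

\begin{proof}
The function $\tau_u$ is continuous, equals $1$ at zero, and decreases strictly until it vanishes. We may assume $\varepsilon<x_u$. Choose $\kappa\in(0,\alpha)$ so small that, with $m=1-\alpha+\kappa$,
$$\kappa+m\tau_u(x_u+\varepsilon/2)<1-\beta$$
for all $u$ in the set. Next choose $z\in(0,\varepsilon/2)$ with $m\tau_u(z)>1-\alpha$, and $\eta>0$ with $\eta\sum_iu_i<z$, again for all $u$. Put
$$F=(1-m/n)\,\mathrm U[0,\eta]+(m/n)\,G,$$
and write $S=\sum_iu_iX_i$.

For the lower bound, take $n$ disjoint events of probability $m/n$. Draw $X_i$ from $G$ on the $i$th event, and from $\mathrm U[0,\eta]$ elsewhere. Then $\p(S>x)\ge m\tau_u(x)$. This exceeds $1-\alpha$ for $x<z$, and it exceeds $1-\beta$ for $x<x_u-\varepsilon$. Hence $\rho(S)\ge x_u-\varepsilon$.

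For the upper bound, take any coupling and put $z'=\eta\sum_iu_i$. If $\p(S\le z')>\alpha$, then $\rho(S)\le z'<\varepsilon$. Otherwise, the events $A_i=\{X_i>\eta\}$ satisfy
$$\p\Big(\bigcup_iA_i\Big)\ge\p(S>z')\ge1-\alpha,\qquad\sum_i\p(A_i)\le m .$$
So two or more of them occur with probability at most $\kappa$. If only $A_i$ occurs, then $S\le u_iX_i+z$, and if none occurs, then $S<z$. Therefore
$$\p(S>x_u+\varepsilon)\le\kappa+m\tau_u(x_u+\varepsilon-z)<1-\beta,$$
which gives $\rho(S)\le x_u+\varepsilon$.
\end{proof}

Suitable choices of $G$ now give the counterparts of the results in Section \ref{sec:3}.

\begin{theorem}\label{th:4}
Let $n\ge2$ and $\rho\in\{q_\Lambda^-,q_\Lambda^+\}$.
\begin{enumerate}[(i)]
\item Let $\Lambda=\Lambda_{\alpha,\beta;z}$ be given. If $w,\gamma\in\Delta_n$ have positive entries and are not permutations of each other, then $\oR_\rho(\gamma;F)<\oR_\rho(w;F)$ for some $F\in\mathcal M_D$.
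\item For every $\Lambda$, every law $F$ on $[0,\infty)$ and all $\gamma\prec w$ in $\Delta_n$, we have $\oR_\rho(w;F)\le\oR_\rho(n\gamma;F)$.
\item For every $0<c<n$, there are a two-level $\Lambda$, a law $F\in\mathcal M_D$ on $[0,\infty)$ and $\gamma\prec w$ in $\Delta_n$ such that
$$\oR_\rho(w;F)>\max\{\oR_\rho(c\gamma;F),\,c\oR_\rho(\gamma;F)\}.$$
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\theta=(1-\beta)/(1-\alpha)$. Choose $L$ so that all the numbers $1/w_i$ and $1/\gamma_i$ lie in $(1,L)$. The counting measures of the entries of $w$ and of $\gamma$ are distinct and have equal mass, so they are linearly independent. Hence some $h\in C_c^\infty(1,L)$ satisfies
$$\sum_ih(1/\gamma_i)<0<\sum_ih(1/w_i).$$
For small $b>0$ and then small $\delta>0$, define
$$\overline G(y)=\theta+b\Big(\frac1y-\frac1n\Big)+\delta h(y),\qquad1\le y\le L .$$
This function is convex and strictly decreasing, with values in $(0,1)$. Its tangent at $y=1$ meets the vertical axis below $1$. Extend it linearly on $[0,1]$ so that $\overline G(0)=1$. Beyond $L$, follow the tangent at $L$ down to zero. The result is convex, so it is the survival function of a law $G\in\mathcal M_D$.

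For $u\in\{w,\gamma\}$, the identity $\sum_iu_i=1$ gives
$$\tau_u(1)=\theta+\frac\delta n\sum_ih(1/u_i).$$
Thus $x_\gamma<1<x_w$. Proposition \ref{prop:1} gives the assertion for some jump point. Translating $F$ moves this point to the prescribed $z$.

(ii) Arrange both vectors in decreasing order. Majorization gives
$$w_i\le\sum_{j\ge i}w_j\le\sum_{j\ge i}\gamma_j\le n\gamma_i .$$
The assertion follows because the losses are nonnegative and $\rho$ is monotone.

(iii) Take $G=\mathrm U[0,1]$, $\gamma=(1/n,\dots,1/n)$ and $\theta<1/n$. Then $x_{c\gamma}=cx_\gamma=c(1-\theta)/n$. For $w\in\Delta_n$ with positive entries, we have $\tau_w(x)\ge(1-x/w_1)/n$, so $x_w\ge w_1(1-n\theta)$. If $w_1$ is close to $1$ and $\theta$ is close to $0$, then $x_w>cx_\gamma$. Apply Proposition \ref{prop:1} to $w$, $\gamma$ and $c\gamma$.
\end{proof}

Part (i) implies that $\mathcal D(w;F)\not\subset\mathcal D(\gamma;F)$ for some $F\in\mathcal M_D$. This holds for every pair $\gamma\prec w$ of positive portfolios that are not permutations of each other. So the VaR ordering of \cite{CLLW22} for decreasing densities does not come from an inclusion of aggregation sets.

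\begin{example}
Take the levels $\alpha=0.8$ and $\beta=0.95$ used in \cite{HL}, so that $\theta=1/4$. Let $G=\mathrm U[0,1]$, $\gamma=(0.5,0.5)$ and $w=(0.9,0.1)$. Then $x_\gamma=0.375$ and $x_w=0.45$. For suitable $z$ and $F\in\mathcal M_D$, the worst-case values of $q_\Lambda^-$ are arbitrarily close to these numbers, so diversification lowers the risk by about one sixth. For the same $F$ and $\Lambda$, Proposition 12 of \cite{HL} shows that diversification does not lower the worst-case value of $\tilde q_\Lambda^-$.
\end{example}

\section{Conclusion}\label{sec:5}

Both assumptions behind the diversification penalty of \cite{HL} are essential. Without a monotone density, the worst-case VaR can take arbitrary values on finitely many portfolios in $P_n$ that are distinct up to permutation, and unimodality does not restore the ordering. With $q_\Lambda^\pm$ and an increasing two-level $\Lambda$, the ordering fails even for decreasing densities. For nonnegative losses, the diversified position must be scaled by $2$ in the first case and by $n$ in the second. The former factor is optimal uniformly in $n$, and the latter is optimal for each $n$.

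We have not determined whether \eqref{eq:pen} holds under (B) for all log-concave densities, or whether equal weights give the largest worst-case VaR for all unimodal densities. Also open are the comparisons that survive when a weight is at least $1/2$, and the exact factor in $[2n/(n+1),2]$ in Theorem \ref{th:3} for fixed $n\ge3$.

\end{document}
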